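\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\proj{\mathbb{P}}
\def\Grass{\mathbb{G}}
\def\e{\varepsilon}
\def\s{\sigma}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\kmon}{\kappa_{\mathrm{mon}}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Prob}{\mathrm{Prob}}

\title[Condition of monodromy loops]{Condition of the monodromy loops\\ that connect a witness set}
\author{Claude}
\date{Autonomous unpublished manuscript}

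\begin{document}

\begin{abstract}
The numerical condition of the monodromy method is studied for irreducible complex projective varieties of degree~$d$. We ask how large B\"urgisser's intersection condition number must become along loops of linear subspaces that permute the witness points transitively. We construct smooth plane curves, and cones over them in every dimension and codimension, for which it must reach the order $d^{3/2}$. For plane curves this is optimal up to logarithms: every irreducible plane curve, however close to a reducible one, has transitive loops of condition $O(d^{3/2}\log^2 d)$. A bound polynomial in~$d$ follows in each fixed $\proj^n$. For a random line through a prescribed point off a plane curve, the worst case order is exactly $d^{3/2}$. Finally, if $d$ is composite, then no bound on the condition in terms of~$d$ suffices to generate the full symmetric group.
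\end{abstract}

\maketitle

\section{Introduction}

Let $Z\subseteq\proj^n$ be an irreducible complex projective variety of degree $d\ge2$ and dimension $0<m<n$, and let $\Grass$ be the Grassmann manifold of linear subspaces of dimension $s=n-m$. A general $L\in\Grass$ cuts out a {\em witness set} $Z\cap L$ of $d$ points. When $L$ runs through a loop, these points are permuted. The permutations so obtained act transitively, and in fact they form the full symmetric group~\cite[p.~111]{ACGH}. The monodromy method of Sommese, Verschelde, and Wampler~\cite{SVW} recognizes irreducibility by tracking loops until all witness points have been connected.

B\"urgisser~\cite{B} measured the sensitivity of a witness set by the {\em intersection condition number} $\kappa_Z(L)$. He proved that
\begin{equation}\label{eq:kappa}
 \kappa_Z(L)=\max_{z\in Z\cap L}\frac1{\sin\alpha_z},
\end{equation}
where $\alpha_z$ is the minimum angle between $T_zZ$ and $T_zL$ in the Fubini-Study metric. (One puts $\kappa_Z(L)=\infty$ if $Z\cap L$ is infinite or contains a singular point of~$Z$.) He deduced that, up to a null set, the $L$ with $\kappa_Z(L)\ge t$ lie in a tube of radius $\arcsin(1/t)$ around the Hurwitz hypersurface $\Sigma(Z)$, and he proposed to derive tail bounds $Kt^{-2}$ from this. For a plane curve, $\Sigma(Z)$ is the dual curve, and the tube estimate of~\cite{BCL} gives $K=O(d^2)$. So most lines have condition $O(d)$.

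The monodromy method, however, may be forced to visit subspaces that are not typical. In this paper we determine how far bounds in terms of the degree extend from a random subspace to the loops that the method needs.

\subsection{Monodromy condition number}

The set $\Grass_t:=\{L\in\Grass\mid\kappa_Z(L)<t\}$ is open, and the witness sets form a $d$-sheeted covering of it.

\begin{definition}
The {\em monodromy condition number} $\kmon(Z)$ is the infimum of all $t$ such that, for some $L\in\Grass_t$, the loops in $\Grass_t$ based at $L$ act transitively on $Z\cap L$.
\end{definition}

The base point, the number of loops, and their lengths are all free. A lower bound on $\kmon(Z)$ therefore applies to every strategy that moves the whole witness set. Our first result shows that such a strategy can be forced well beyond the level $O(d)$.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. For all $d\ge2$ and $0<m<n$ there is an irreducible $Z\subseteq\proj^n$ of dimension~$m$ and degree~$d$ with
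$$
 \kmon(Z)\ \ge\ c\,d^{3/2}.
$$
For $n=2$, the curve $Z$ can be chosen smooth.
\end{theorem}

In these examples, the loops of smaller condition even have a common fixed point. The construction is given in Section~\ref{se:lower}.

\subsection{Upper bounds in terms of the degree}

It is not clear that $\kmon(Z)$ is bounded by any function of~$d$, since $Z$ may be arbitrarily close to a reducible variety. The distance to $\Sigma(Z)$ gives no such bound. Indeed, a loop exchanging the two witness points of the conic $xy=\eta$ must come arbitrarily close to the dual conic as $\eta\to0$. Nevertheless, for plane curves the exponent in Theorem~\ref{th:lower} is the right one.

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that every irreducible plane curve $Z$ of degree $d\ge2$, singular or not, satisfies
$$
 \kmon(Z)\ \le\ C\,d^{3/2}\log^2d .
$$
More precisely, for $t\ge Cd^{3/2}\log^2d$, the set $\Grass_t$ has a connected component of probability at least $0.99$ whose loops act transitively.
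\end{theorem}

The proof occupies Section~\ref{se:upper}. In Section~\ref{se:general} we derive the following by sections and projections. We do not know whether the exponent $3/2$ remains optimal for $n>2$, nor whether the logarithms are needed.

\begin{corollary}\label{cor:general}
For each $n$ there is a constant $C_n$ such that $\kmon(Z)\le d^{C_n}$ for all irreducible $Z\subseteq\proj^n$ of degree $d\ge2$.
\end{corollary}

\subsection{Lines through a prescribed point}

The homotopy membership test~\cite[Chap.~15]{SW} decides whether $p\in Z$ by moving $L$ to a random subspace through~$p$. For plane curves, the condition of this target has the same worst case exponent, now without logarithms.

\begin{theorem}\label{th:pinned}
There are absolute constants $c,C>0$ such that the following holds for all $d\ge2$.
\begin{enumerate}
\item If $Z$ is an irreducible plane curve of degree~$d$, $p\notin Z$, and $L$ is a uniformly random line through~$p$, then $\Prob\{\kappa_Z(L)\ge t\}\le Cd^3t^{-2}$ for all $t>0$.
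\item There are a smooth plane curve $Z$ of degree~$d$ and a point $p\notin Z$ such that every line $L$ through~$p$ has $\kappa_Z(L)\ge cd^{3/2}$.
\end{enumerate}
\end{theorem}

Part~(2) is proved in Section~\ref{se:lower} and part~(1) in Section~\ref{se:pinned}.

\subsection{Beyond transitivity}

Probabilistic analyses of monodromy algorithms often model loops by uniformly random permutations; see~\cite{DHJLLS}. For loops of bounded condition this model can fail, because Theorem~\ref{th:upper} does not extend from transitivity to double transitivity.

\begin{proposition}\label{pro:blocks}
Let $d=ek$ with $e,k\ge2$. For every $t$ there is a smooth plane curve of degree~$d$ such that, at each base point, all loops in $\Grass_t$ preserve a partition of the witness set into $e$ blocks of size~$k$.
\end{proposition}

\subsection{Methods and related work}

The closest earlier work is~\cite{B}. Duff and Lee~\cite{DL} certify the permutations induced by tracked loops, and Breiding~\cite{Br} compares experimentally the condition along different paths between two subspaces. We know of no earlier bounds in terms of the degree for the condition along transitive loops.

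For the lower bound, we place about $d/8$ cusps of order comparable to $d$ around one point, at widely separated scales. The separation of scales is the one familiar from Viro's patchworking~\cite{Viro}. Each cusp spoils a set of directions of area about $1/d$, and together they spoil all directions. We then attach a line to the rest of the curve at this point only.

For the upper bound, we use a subharmonicity argument to bound logarithmic derivatives of algebraic functions, in the spirit of the estimates of Macintyre and Fuchs~\cite{MF} for polynomials. If the monodromy were intransitive, its orbits could be separated by a short cut on the curve. We take a nearly shortest one, as in the definition of Cheeger's constant, and shorten it by means of a random pencil of lines. The merging of discs in this step is the classical device from covering lemmas of Cartan type.

\section{Preliminaries}

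We write $A\lesssim B$ if $A\le CB$ with an absolute constant~$C$. In this section $n=2$, so that $\Grass$ is the dual plane, with its invariant probability measure. In unitary coordinates $(z_0:z_1:z_2)$ we put $x=z_1/z_0$ and $y=z_2/z_0$, and we say that the coordinates are {\em centered} at $p=(1:0:0)$. The Fubini-Study metric is at most the Euclidean metric of this chart, and the two agree at~$p$.

\subsection{Angles between lines}

Two lines with covectors $\ell_1,\ell_2$ meet at the angle $\alpha$ given by
\begin{equation}\label{eq:angle}
 \sin\alpha=\frac{\|\ell_1\wedge\ell_2\|}{\|\ell_1\|\,\|\ell_2\|},
\end{equation}
as one sees by centering the coordinates at their common point.

\begin{lemma}\label{le:slope}
Let $L$ be the line $x-ay=b$ with $|a|\le1$ and $|b|\le3$, and let $0<\e<1$. Suppose that all points of $Z\cap L$ are smooth points of $Z$ in the affine chart, and that the slope $\tau=dx/dy$ of $Z$ satisfies $|\tau-a|>\e$ at each of them. Then $\kappa_Z(L)<15/\e$.
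\end{lemma}

\begin{proof}
The covectors of $L$ and of the tangent at $(x,y)$ are $\ell_1=(-b,1,-a)$ and $\ell_2=\ell_1+(\tau-a)(y,0,-1)$. We have $\|\ell_1\|^2\le11$ and $\|\ell_1\wedge\ell_2\|=|\tau-a|\,\|(1,x,y)\|$. Hence $1/\sin\alpha\le 11/|\tau-a|+\sqrt{11}$. The case $\tau=\infty$ follows by continuity.
\end{proof}

\subsection{Integral geometry}\label{se:intgeo}

Let $X$ be the normalization of an irreducible plane curve $Z$ of degree~$d$. We measure lengths and areas on $X$ in the Fubini-Study metric, and we use the following standard facts; see~\cite{BCL,Chirka}. The area of $X$ is $\pi d$. A random line meets a measurable set $A\subseteq X$ with probability at most $\area(A)/\pi$ (Crofton). The area of $Z$ in a ball of radius $r$ is $\lesssim dr^2$, and the $r$-neighborhood of $Z$ has volume $\lesssim dr^2$. Finally, an analytic curve through the center of a Euclidean ball of radius $r$ in $\C^2$ has area at least $\pi r^2$ in the ball (Lelong).

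A closed geodesic of $\Grass$ consists of the lines with covectors $\ell\cos\theta+\ell'\sin\theta$, $\theta\in\R$, where $\ell,\ell'$ are orthonormal for the hermitian product. A {\em random geodesic} is obtained by choosing this pair uniformly. Two independent random lines almost surely lie on a unique closed geodesic, which is random in this sense. If the first line $\{\ell=0\}$ is given, then $\ell'$ is uniform on the unit sphere of $\ell^\perp$. We say that a geodesic {\em hits} a subset of $\proj^2$ if one of its lines meets it.

\begin{lemma}\label{le:hit}
Let $\Gamma$ be a finite union of rectifiable curves in $\proj^2$, whose points we represent by unit vectors. A random geodesic through the line $\{\ell=0\}$ hits $\Gamma$ with probability
$$
 \lesssim\ \int_\Gamma \frac{|dz|}{|\ell(z)|\sqrt{1-|\ell(z)|^2}} .
$$
A random geodesic hits $\Gamma$ with probability $\lesssim\len(\Gamma)$.
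\end{lemma}

\begin{proof}
The Lipschitz function $\operatorname{Im}(\ell'(z)\overline{\ell(z)})$ vanishes on all lines of the geodesic. For fixed $z$ and~$\ell$, the number $\ell'(z)\overline{\ell(z)}$ is uniform in a disc of radius $w(z)=|\ell(z)|\sqrt{1-|\ell(z)|^2}$. So an arc of length $u$ through $z$ is hit with probability $\lesssim u/w(z)$. Subdividing $\Gamma$ gives the first claim. For random~$\ell$, the variable $|\ell(z)|^2$ has a bounded density on $[0,1]$, so $1/w(z)$ has finite mean. This gives the second claim.
\end{proof}

\section{Proofs of the lower bounds}\label{se:lower}

\subsection{Ill-conditioning that survives smoothing}

Let $F_0$ be a nonzero ternary form of degree~$d$ and $L_0$ a line. We call $(F_0,L_0)$ {\em $t$-blocked} if $\kappa_Z(L)\ge t$ for all $(F,L)$ in a neighborhood of $(F_0,L_0)$ such that $Z=\{F=0\}$ is a smooth curve of degree~$d$. The $t$-blocked pairs form an open set.

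\begin{lemma}\label{le:blocked}
The pair $(F_0,L_0)$ is $t$-blocked in each of the following cases:
\begin{enumerate}
\item $F_0|_{L_0}$ has a simple zero at which the angle $\alpha$ between $L_0$ and $\{F_0=0\}$ satisfies $\sin\alpha<1/t$;
\item $L_0$ is a component of $\{F_0=0\}$ of multiplicity one;
\item $F_0=G^k$, where $G$ defines a smooth curve of degree at least two, and $L_0$ is tangent to this curve.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (1) follows by continuity. For the other cases, suppose that $L$ meets $Z=\{F=0\}$ in the points $q_1,\dots,q_d$ and that $\kappa_Z(L)<t$. Let $\nu$ be a unit normal of the plane $\widehat L\subseteq\C^3$ corresponding to~$L$. We claim that all unit vectors $w\in\widehat L$ not representing any $q_i$ satisfy
\begin{equation}\label{eq:pf}
 |\partial_\nu F(w)|\ \le\ t\,|F(w)|\sum_{i=1}^d\frac1{\sin\dist(w,q_i)} .
\end{equation}
Center the coordinates at $w$ so that $L=\{x=0\}$, and put $f(x,y)=F(1,x,y)$. By continuity in $w$ we may assume that all $q_i=(0,y_i)$ lie in the affine chart. Then
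$$
 \frac{f_x(0,y)}{f(0,y)}=\sum_i\frac{c_i}{y-y_i},\qquad c_i=\frac{f_x(q_i)}{f_y(q_i)} .
$$
The tangent at $q_i$ has the covector $(-y_i,c_i,1)$, so \eqref{eq:angle} gives $|c_i|\le t\sqrt{1+|y_i|^2}$. Setting $y=0$ proves~\eqref{eq:pf}.

If $(F_0,L_0)$ is not $t$-blocked, we may pass to a limit and obtain \eqref{eq:pf} for $(F_0,L_0)$, with some points $q_i\in L_0$. In case~(2) the right-hand side vanishes identically and the left-hand side does not. In case~(3) the quotient $\partial_\nu F_0/F_0=k\,\partial_\nu G/G$ has a pole of order at least two on~$L_0$, whereas \eqref{eq:pf} allows only simple poles.
\end{proof}

\subsection{Nested cusps}

\begin{proof}[Proof of Theorem~\ref{th:lower} for $n=2$ and of Theorem~\ref{th:pinned}(2)]
Since $\kappa_Z\ge1$, we may assume that $d$ is large. Put $N=\lfloor d/8\rfloor$. In the projective line of all lines through $p=(1:0:0)$, choose $L_1,\dots,L_N$ forming an $r$-net, where $r\lesssim d^{-1/2}$. Choose orthonormal linear forms $u_j,w_j$ in $x,y$ with $L_j=\{u_j=0\}$. Given a line $L$ through~$p$, apply the net property to a line at distance $2r$ from~$L$. We find that $L$ has distance between $r$ and $3r$ from some~$L_j$, and hence
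\begin{equation}\label{eq:annulus}
 L=\{u_j=\s w_j\}\quad\text{with}\quad r\le|\s|\le6r .
\end{equation}
Put $t=d/(24r)\gtrsim d^{3/2}$ and $k_j=d-2-2j\ge d/2$. For $\delta\ge0$ let $F_\delta$ be the homogenization of
$$
 f_\delta\ =\ xy^{d-1}+x^2\sum_{j=1}^N\Big(\delta^{(2j-1)^2}\,w_j^{k_j+1}+\delta^{(2j)^2}\,u_j^{k_j}\Big).
$$
The term of degree $d-i$ carries the factor $\delta^{i^2}$. We claim that for small $\delta>0$, the pair $(F_\delta,L)$ is $t$-blocked for every line $L$ through~$p$.

The line $H=\{x=0\}$ is a simple component of $xy^{d-1}=0$. By Lemma~\ref{le:blocked}(2) and openness, the claim holds for all $L$ in an open neighborhood $V$ of $H$ that does not depend on~$\delta$.

Now fix $j$, write $k=k_j$, and consider the compact set of lines \eqref{eq:annulus} outside~$V$. Substitute $\delta^{4j-1}(x,y)$ for $(x,y)$ in~$f_\delta$. Up to a common factor, the term of degree $d-i$ then carries the factor $\delta^{(i-2j)(i-2j+1)}$. So the rescaled polynomial converges, as $\delta\to0$, to
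$$
 x^2\,\big(w_j^{k+1}+u_j^k\big).
$$
On the line \eqref{eq:annulus}, this limit has a simple zero at $w_j=-\s^k$. The slope of the cusp at that point is $du_j/dw_j=(1+1/k)\s$. The sine of the Euclidean angle is therefore at most $|\s|/k\le12r/d=1/(2t)$. The zero persists for small~$\delta$, uniformly on our compact set of lines, and the angle converges uniformly. Scaling preserves Euclidean angles, and the corresponding zero of $f_\delta$ tends to~$p$. Thus Lemma~\ref{le:blocked}(1) applies, and the claim follows.

Fix such a $\delta$. By compactness, the set of lines through $p$ has an open neighborhood $W\subseteq\Grass$ on which $\kappa_Z\ge t$ for every smooth $Z=\{F=0\}$ with $F$ close to~$F_\delta$. All lines through a point close to $p$ lie in $W$, and we can choose this point off~$Z$. This proves Theorem~\ref{th:pinned}(2).

We have $F_\delta=z_1P$, where $P$ restricts to $z_2^{d-1}$ on~$H$. So $H$ meets $\{P=0\}$ only at~$p$. For each $L$ in the compact set $\Grass\setminus W$, the point $L\cap H$ is therefore a simple zero of $F_\delta|_L$. If $F$ is close enough to $F_\delta$, then exactly one point of $Z\cap L$ is near $L\cap H$, and it depends continuously on $L\in\Grass\setminus W$. Every loop in $\Grass_t\subseteq\Grass\setminus W$ fixes this point. The smooth plane curve $Z$ is irreducible, and $\kmon(Z)\ge t$.
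\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower} in general]
Let $Y=\{F=0\}$ be the plane curve just constructed. Let $Z$ be defined by $F(z_0,z_1,z_2)=0$ in a coordinate subspace $\proj^{m+1}\subseteq\proj^n$. If $\kappa_Z(L)<\infty$, then $L'=L\cap\proj^{m+1}$ is a line that misses the vertex of the cone~$Z$. The orthogonal projection to the first three coordinates maps $L'$ to a line $L''$ and $Z\cap L$ bijectively to $Y\cap L''$, continuously in~$L$.

Let $\ell$ be the unit covector of the tangent of $Y$ at a point of $Y\cap L''$. It also defines the tangent hyperplane of $Z$ in $\proj^{m+1}$ at the corresponding point~$z$. As the projection does not increase norms,
$$
 \sin\alpha_z\ \le\ \|\ell|_{\widehat{L'}}\|\ \le\ \|\ell|_{\widehat{L''}}\| .
$$
The right-hand side is the sine of the angle between $L''$ and~$Y$. Hence $\kappa_Y(L'')\le\kappa_Z(L)$, and so $\kmon(Z)\ge\kmon(Y)$.
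\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:blocks}]
Let $G$ define a smooth curve of degree~$e$, and let $Z=\{F=0\}$ be smooth with $F$ close to~$G^k$. By Lemma~\ref{le:blocked}(3) and compactness, $\Grass_t$ misses a fixed open neighborhood $W$ of the dual curve of $\{G=0\}$. For $L\notin W$, the $e$ zeros of $G|_L$ are uniformly separated, and exactly $k$ points of $Z\cap L$ lie near each of them. These clusters vary continuously with~$L$.
\end{proof}

\section{Logarithmic derivatives of algebraic functions}\label{se:pinned}

In this section and the next, $Z$ is an irreducible plane curve of degree $d\ge2$. Its normalization $X$ has genus at most $d^2/2$. In coordinates centered at an arbitrary point~$p$, consider the meromorphic functions
$$
 \s=\frac xy,\qquad \tau=\frac{dx}{dy},\qquad \varphi=\frac{dy}{d\tau}
$$
on~$X$. The functions $y,\s,\tau$ are nonconstant, with $\deg y,\deg\s\le d$ and $\deg\tau\le d^2$. By the Riemann-Hurwitz formula, $y$ and $\tau$ have $\lesssim d^2$ critical points, counted with multiplicity, and $\deg\varphi\lesssim d^2$. For a meromorphic function $g$ we denote by $|dg|^2$ the pullback of the area form of~$\C$. From $x=\s y$ we get
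\begin{equation}\label{eq:logder}
 \frac{dy}{y}=\frac{d\s}{\tau-\s}.
\end{equation}

\begin{lemma}\label{le:logder}
For all $r>0$ we have
$$
 \int_{|\s-\tau|\le r}|d\s|^2\ \le\ 16\pi d^3r^2,\qquad
 \int_{|\s-\tau|\le r}|d\tau|^2\ \lesssim\ d^3r^2 .
$$
\end{lemma}

\begin{proof}
Let $f(x,y)=0$ be the equation of $Z$ and write $f(\s y,y)=\sum_{k\le d}f_k(\s)y^k$, where $\deg f_k\le k$ and $f_d\ne0$. For all but finitely many $\s\in\C$, the points of $X$ over $\s$ correspond to the nonzero roots of this polynomial, which are simple. Order them so that $|y_1|\ge\dots\ge|y_e|$, where $e\le d$, and put
$$
 u_k(\s)=\log|f_d(\s)|+\log|y_1|+\dots+\log|y_k|,\qquad 0\le k\le e .
$$
Locally, $u_k$ is a maximum of harmonic functions, one for each choice of $k$ roots. The Mahler measure of a polynomial is at most the norm of its coefficient vector, so $u_k\le d\log(1+|\s|)+O(1)$. Hence $u_k$ extends to a subharmonic function on $\C$ which is, up to a constant, the logarithmic potential of a measure of mass at most~$d$. For a bounded measurable set $A$ of area $|A|$, the integral of $1/|\s-\zeta|$ over $A$ is at most $2\sqrt{\pi|A|}$. It follows that $\int_A|\nabla u_k|\le2d\sqrt{\pi|A|}$.

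Suppose that $|\s-\tau|\le r$ at the $k$th root for all $\s\in A$. By \eqref{eq:logder}, $|\nabla(u_k-u_{k-1})|\ge1/r$ almost everywhere on~$A$. Thus $|A|/r\le4d\sqrt{\pi|A|}$, that is, $|A|\le16\pi d^2r^2$. Summing over $k$ gives the first bound. The second follows from $|d\tau|^2\le2|d\s|^2+2|d(\s-\tau)|^2$ and $\deg(\s-\tau)\le2d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pinned}(1)]
We may assume $t>15$. By the symmetry between $x$ and $y$, it suffices to consider the lines $x=ay$ with $|a|\le1$. If such a line has condition at least~$t$, then, with finitely many exceptions, Lemma~\ref{le:slope} gives a point of $X$ with $\s=a$ and $|\s-\tau|\le15/t$. By Lemma~\ref{le:logder}, these $a$ form a set of area $\lesssim d^3t^{-2}$.
\end{proof}

\section{Proof of the upper bound for plane curves}\label{se:upper}

Let $0<\e<1/3$ and put
$$
 \lambda=\log(1/\e),\qquad \omega=d^3\e^2\lambda^4,\qquad \eta=\e^{20}.
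$$
We assume throughout that $\omega$ is below a sufficiently small absolute constant. This holds for $\e=c\,d^{-3/2}\log^{-2}d$ with a small $c>0$. A line is called {\em good} if its condition is less than $15/\e$. To prove Theorem~\ref{th:upper}, it suffices to find a component of the set of good lines that has probability $1-O(\sqrt\omega)$ and transitive monodromy.

\subsection{Ill-conditioned lines in a pencil}

Center the coordinates at an arbitrary point~$p$. For $a$ in the closed unit disc $\D$ put
$$
 \pi_a=x-ay,\qquad N_a=\{z\in X\mid|\tau(z)-a|\le\e\},\qquad B_a=\pi_a(N_a).
$$
Note that $d\pi_a=(\tau-a)\,dy$. Let $A_0$ be the set of $a\in\D$ for which some $z\in X$ satisfies both $|\s(z)-a|\le3\e$ and $|\tau(z)-a|\le3\e$.

At the points of $X$ over $p$ and over the line at infinity we have $\s=\tau$. So if $a\notin A_0$, then the common point at infinity of the lines $\pi_a=b$ is not on~$Z$, and $B_a$ is a compact subset of $\C\setminus\{0\}$. By Lemma~\ref{le:slope}, the line $\pi_a=b$ is then good whenever $|b|\le3$ and $b\notin B_a$, except for the finitely many such lines that contain a singular point. We put
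$$
 V(a)=\int_{\partial N_a}\frac{|d\pi_a|}{|\pi_a|} .
$$

\begin{lemma}\label{le:escape}
The area of $A_0$ is $\lesssim d^3\e^2$, and $\int_{\D\setminus A_0}V\lesssim d^3\e^2\lambda$.
\end{lemma}

\begin{proof}
Choose a maximal $12\e$-separated subset of~$A_0$, and for each of its elements a point $z$ as in the definition. The balls of radius $\e$ around the points $(\s(z),\tau(z))\in\C^2$ are disjoint and lie in $\{|\s-\tau|\le8\e\}$. By Lelong's bound and Lemma~\ref{le:logder}, there are $\lesssim d^3$ of them. This proves the first claim.

For $a\notin A_0$ we have $|\s-\tau|>2\e$ and $|\s-a|\ge|\s-\tau|/2$ on~$\partial N_a$. Since $\pi_a=(\s-a)y$, equation \eqref{eq:logder} gives $|d\pi_a|/|\pi_a|\le2\e|d\s|/|\s-\tau|^2$ there. By Fubini's theorem,
$$
 \int_{\D\setminus A_0}V\ \le\ 4\pi\e^2\int_{|\tau|\le2,\ |\s-\tau|>2\e}\frac{|d\s|\,|d\tau|}{|\s-\tau|^2}.
$$
The range $2\e<|\s-\tau|\le1$ is covered by $O(\lambda)$ dyadic shells. Each contributes $\lesssim d^3$ to the integral, by the Cauchy-Schwarz inequality and Lemma~\ref{le:logder}. In the remaining range we have $|\s-\tau|^2\gtrsim1+|\s|^2$, and the Cauchy-Schwarz inequality bounds the contribution by $O(\sqrt{\deg\s\deg\tau})$.
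\end{proof}

\subsection{Covering by discs}

The next lemma says that for most~$a$, the part of $B_a$ near the origin can be covered by discs which, unless they are tiny, hide none of the topology of~$X$.

\begin{lemma}\label{le:discs}
Let $h>0$. For all $a\in\D\setminus A_0$ outside a set of area $\lesssim\sqrt\omega$, there is a family of $\lesssim d^2$ disjoint closed discs in $\C$ with the following properties.
\begin{enumerate}
\item Their interiors cover all points of $B_a$ and all critical values of $\pi_a$ in $\{|b|\le3h\}$.
\item The sum of their radii is $\lesssim\sqrt\omega\,h$.
\item If a disc $\Delta$ of the family lies in $\{|b|\le3h\}$ and has radius greater than $\eta h$, then every component of $\pi_a^{-1}(\Delta)\subseteq X$ is a topological disc.
\end{enumerate}
\end{lemma}

\begin{proof}
Scaling $(x,y)$ changes neither $\s$ nor~$\tau$, so we may assume $h=1$.

\smallskip
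{\em Step 1: Local normal form.}
Let $S\subseteq X$ consist of the critical points of $\tau$ and, unless $\varphi$ is constant, of the points where $\varphi$ equals $0$, $\infty$, or a power of two in $[\eta/2,2/\eta]$. The sum of the local degrees of $\tau$ at the points of $S$ is $\lesssim d^2\lambda$. For $z\notin S$ with $\tau(z)\ne\infty$, let $\delta(z)$ be the largest $\delta\le1$ such that the branch of $\tau^{-1}$ through $z$ exists on the open disc of radius $\delta$ around $\tau(z)$ and avoids~$S$. The functions $x,y$ are holomorphic on this branch.

Let $U(z)$ be the part of the branch over the concentric disc of radius $c_0\delta(z)$, where $c_0<1/4$ is a small absolute constant. On $U(z)$ we have $\frac34\delta(z)\le\delta\le\frac54\delta(z)$. By Montel's theorem, the functions on the unit disc that omit $0,1,\infty$ are equicontinuous at the origin for the spherical metric. We apply this to $\varphi/2^k$ for a suitable~$k$. If $c_0$ is small enough, we obtain on $U(z)$
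\begin{equation}\label{eq:montel}
\begin{aligned}
 |\varphi/\varphi(z)-1|&\le1/10 &&\text{if }\eta\le|\varphi(z)|\le1/\eta,\\
 |\varphi|&\le2\eta &&\text{if }|\varphi(z)|<\eta,\\
 |\varphi|&\ge1/(2\eta)&&\text{if }|\varphi(z)|>1/\eta .
\end{aligned}
\end{equation}
We put
$$
 r(z)=\max\{|\varphi(z)|,\eta\},\qquad \rho(z)=2\e^2r(z),\qquad R(z)=\tfrac13c_0^2\,\delta(z)^2r(z).
$$

On $X_0=\{z\notin S\mid|\tau(z)|\le2,\ \delta(z)\ge\e\}$ consider the measure $\mu=|d\tau|^2/\delta^2$. We claim that
\begin{equation}\label{eq:mu}
 \mu(X_0)\lesssim d^2\lambda^2 .
\end{equation}
The points with $\delta=1$ contribute $\lesssim\deg\tau$. If $\delta(z)<1$, then $z$ is joined to some $\zeta\in S$ by a lift under $\tau$ of a straight segment of length $\delta(z)$. Given $\zeta$ and $\tau(z)$, the number of such $z$ is at most the local degree of $\tau$ at~$\zeta$. So $\zeta$ contributes at most $2\pi\lambda$ times this degree, and \eqref{eq:mu} follows.

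\smallskip
{\em Step 2: Construction of the discs.}
We discard all $a$ within distance $4\e/c_0$ of $\tau(S)$, and all $a$ with $V(a)>\sqrt\omega$. By Lemma~\ref{le:escape}, this costs an area $\lesssim\sqrt\omega$. Let $q_j$ be the points of $\tau^{-1}(a)$. Write $\delta_j,r_j,\rho_j,R_j$ for the values at~$q_j$, and $b_j=\pi_a(q_j)$. Then $c_0\delta_j\ge4\e$ and $U(q_j)\subseteq X_0$, and $N_a$ is the disjoint union of the discs $N^j=N_a\cap U(q_j)$. The integral of $\sum_j\delta_j^{-2}$ over the remaining $a$ is at most $\mu(X_0)$. After discarding a further set of area $\lesssim\e^2d^2\lambda^2$, we may thus assume
\begin{equation}\label{eq:ratio}
 \sum_j\rho_j/R_j\le1/8 .
\end{equation}

If $|\varphi(q_j)|>1/\eta$, then $|\pi_a|>3$ on~$N^j$. To see this, suppose that $z\in N^j$ and $|\pi_a(z)|\le3$. If $|y(z)|\ge3/\e$, then $|\s(z)-a|\le\e$, which contradicts $a\notin A_0$. Otherwise, join $y(z)$ to the circle $|y|=3/\e$ by a segment of length at most $3/\e$, and lift the segment starting at~$z$. By \eqref{eq:montel}, $\tau$ changes by at most $6\eta/\e\le\e$ along the lift, which therefore stays in $U(q_j)$. Hence $\pi_a$ changes by at most~$6$. At the endpoint we have $|\tau-a|\le2\e$ and $|\s-a|=|\pi_a/y|\le3\e$, which is again a contradiction.

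If $|\varphi(q_j)|\le1/\eta$, then $d\pi_a=(\tau-a)\varphi\,d\tau$ and \eqref{eq:montel} give
\begin{equation}\label{eq:sizes}
\begin{gathered}
 |\pi_a-b_j|<\rho_j\ \text{ on }N^j,\qquad |\pi_a-b_j|\le3R_j\ \text{ on }U(q_j),\\
 |\pi_a-b_j|\ge R_j\ \text{ on }\partial U(q_j)\quad\text{if }r_j>\eta .
\end{gathered}
\end{equation}
For each such $j$ take the closed disc with center $b_j$ and radius $\rho_j$, provided that it meets $\{|b|\le3\}$. The affine critical points of $\pi_a$ other than the $q_j$ are the {\em cusps}, where $dx=dy=0$. There are $\lesssim d^2$ cusps~$w$, and for each we take the disc with center $\pi_a(w)$ and radius $\e^2\eta$. These initial discs satisfy~(1).

The cusps and the $j$ with $r_j=\eta$ have total radius $\lesssim d^2\e^2\eta$. For each other initial disc, the curve $\pi_a(\partial N^j)$ has length $\gtrsim\rho_j$ and lies in $\{|b|\le3+2\rho_j\}$. So $\sum\rho_j/(1+\rho_j)\lesssim V(a)\le\sqrt\omega$ over these~$j$, which gives~(2).

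As long as two discs meet, replace them by a disc that contains both and whose radius is the sum of their radii. We end with disjoint discs satisfying (1) and~(2). The {\em members} of a final disc are the indices $j$ and the cusps whose discs were merged into it.

\smallskip
{\em Step 3: Reduction of (3) to an estimate at a fixed point.}
Let $\Delta\subseteq\{|b|\le3\}$ be a final disc of radius $\varrho>\eta$. Call a member $j$ {\em wide} if $R_j>2\varrho$; this implies $r_j>\eta$. By \eqref{eq:ratio}, the other indices contribute at most $\varrho/4$ to the radius, and so do the cusps. Hence
\begin{equation}\label{eq:wide}
 \sum_{j\text{ wide}}\rho_j\ge\varrho/2 .
\end{equation}
For a wide~$j$, the component of $\pi_a^{-1}(\Delta)$ containing $q_j$ lies in $U(q_j)$, by~\eqref{eq:sizes}. So $q_j$ is its only critical point, and it is a simple one. By the Riemann-Hurwitz formula, a connected covering of a disc with at most one simple critical point is a disc. Thus (3) holds for $\Delta$ if all its members are wide.

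For $u>0$ let $W_u$ be the set of $z\in X_0$ with $\eta\le|\varphi(z)|\le1/\eta$ and $R(z)\ge u$. For an affine point $w\in X$ define
$$
 G_{w,u}(a)=\sum_z\frac{\rho(z)}u ,
$$
where the sum is over all $z\in W_u\cap\tau^{-1}(a)$ with $|\pi_a(z)-\pi_a(w)|\le8u$. Let $A(w)$ be the set of $a\in\D$ such that $G_{w,u}(a)\ge1/4$ for some power of two $u\in[\eta,2]$. We show in Step~4 that
\begin{equation}\label{eq:Aw}
 \area A(w)\lesssim\e^2d\lambda^2\qquad\text{for every }w .
\end{equation}

Suppose that $\Delta$ has a member that is not wide, and let $u$ be the power of two in $[\varrho,2\varrho)$. If this member is a cusp~$w$, then \eqref{eq:wide} shows that $a\in A(w)$. The cusps do not depend on~$a$, so this happens on a set of area $\lesssim\e^2d^3\lambda^2$. If the member is an index~$i$, then \eqref{eq:sizes} gives $|\pi_a(w)-b_j|\le3R_i+2\varrho\le8u$ for all $w\in U(q_i)$ and all wide~$j$. So $a\in A(w)$ for all $w\in U(q_i)$, and $\mu(U(q_i))\gtrsim1$. By Fubini's theorem, \eqref{eq:mu}, and \eqref{eq:Aw}, this happens on a set of area $\lesssim\mu(X_0)\,\e^2d\lambda^2\lesssim\omega$. This proves~(3).

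\smallskip
{\em Step 4: Proof of \eqref{eq:Aw}.}
There are $O(\lambda)$ values of~$u$, so it suffices to show $\int_\D G_{w,u}\lesssim\e^2d\lambda$. Put $v=y-y(w)$ and $\beta=x-x(w)-\tau v$. Then
\begin{equation}\label{eq:G}
 \int_\D G_{w,u}\ \le\ \int_{W_u\cap\{|\beta|\le8u\}}\frac{2\e^2|\varphi|}{u}\,|d\tau|^2 .
\end{equation}
Fix $z\in W_u$ and write $\delta=\delta(z)$, $r=r(z)$. In the coordinate $\tau$ on $U(z)$ we have $\beta'=-v$ and $\beta''=-\varphi$. Divided differences on a disc are averages of derivatives. So \eqref{eq:montel} implies that $v$ multiplies distances by a factor between $0.9r$ and $1.1r$, and that $\beta$ takes each value at most twice. For $k>0$, the subsets $\{|v|\le k\}$ and $\{|v|\ge k,\ |\beta|\le8u\}$ of $U(z)$ therefore have $\tau$-area $\lesssim k^2/r^2$ and $\lesssim u^2/k^2$, respectively.

Taking $k^2=ru$, we see that $\{|\beta|\le8u\}$ has $\tau$-area $\lesssim u/r$ in $U(z)$. If $|v(z)|\ge\delta r$, then $|v|\ge|v(z)|/2$ on $U(z)$, and this area is $\lesssim u^2/|v(z)|^2$. Since $u\le\delta^2r$ and $\delta r\ge\e\eta$, the contribution of $U(z)$ to \eqref{eq:G} is
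$$
 \lesssim\ \e^2\,\frac{\delta^2r^2}{(|v(z)|+\delta r)^2}\ \lesssim\ \e^2\int_{U'(z)}\frac{|dy|^2}{(|v|+\e\eta)^2},
$$
where $U'(z)\subseteq U(z)$ is the concentric disc of one tenth the radius.

Choose a maximal set of points $z\in W_u$ with pairwise disjoint $U'(z)$. Since $\delta$ varies slowly, the corresponding $U(z)$ cover~$W_u$. It remains to bound the last integral over the union of the $U'(z)$. As $\deg y\le d$, the part where $|v|\le\eta^{-2}$ is $\lesssim d\lambda$. On the rest we use $|dy|\le2|d\tau|/\eta$ and $|\tau|\le3$, and we get $\lesssim\eta^2\deg\tau\le1$.
\end{proof}

\subsection{Extending a coloring}

Let $\cU$ be a component of the set of good lines. A {\em coloring over} $\cU$ is a locally constant assignment of the colors red and blue to the pairs $(L,z)$ with $L\in\cU$ and $z\in Z\cap L$. We regard these $z$ as points of~$X$. For a linear form $\xi$ in $x,y$, we write $L(\xi,b)$ for the line $\xi=b$, and $X(\xi,h')$ for the set of affine points of $X$ with $|\xi|\le h'$.

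\begin{proposition}\label{pro:local}
Center the coordinates at any point and let $0<h\le1$. Choose a unit linear form $\xi$ uniformly at random. Independently, choose $h'\in[h/2,2h]$ so that $\log h'$ is uniform. With probability $1-O(\sqrt\omega)$, the following holds.
\begin{enumerate}
\item The lines $L(\xi,b)$ with $0<b\le2$, and those with $|b|=h'$, are good.
\item For every coloring over the component that contains the lines with $|b|=h'$, there is a compact set $E\subseteq X(\xi,h')$ whose points on each of these lines are exactly the red ones. Its relative boundary in $X(\xi,h')$ lies in $\{|\xi|\le h'-\e^3h\}$ and consists of finitely many disjoint smooth closed curves of total length at most $\e^{15}h$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the symmetry between $x$ and~$y$, we may assume that $\xi=e^{i\theta}\pi_a/\sqrt{1+|a|^2}$, where $a\in\D$ has a bounded density and $\theta$ is uniform and independent of~$a$. Let $a\notin A_0$. A ray from the origin that meets $B_a$ also meets $\partial B_a\subseteq\pi_a(\partial N_a)$. The arguments of such rays form a set of measure at most $V(a)$. By Lemma~\ref{le:escape}, the segment in~(1) avoids $B_a$ with probability $1-O(\omega)$.

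Take the discs from Lemma~\ref{le:discs}. The condition $|\xi|\le h'$ says that $\pi_a$ lies in a certain disc $D\subseteq\{|b|\le3h\}$. With probability $1-O(\sqrt\omega+d^2\e^3)$, the circle $\partial D$ has distance at least $2\e^3h$ from all discs of the family. Almost surely no line in (1) contains a singular point of~$Z$. This proves~(1).

Let $\Omega$ be obtained from $D$ by removing the interiors of the discs of the family. Over $\Omega$, the map $\pi_a$ is an unbranched covering. Apart from finitely many points, $\Omega$ parametrizes a connected set of good lines. So the coloring defines a locally constant function on $\pi_a^{-1}(\Omega)$. Over a removed disc of radius greater than $\eta h$, each component has a single boundary curve, and we give it the color of that curve. Over the other removed discs we color everything blue. Let $E$ be the closure of the red set.

The relative boundary of $E$ lies over $\lesssim d^2$ circles of radius at most $\eta h$. On their preimages we have $|dy|\le|d\pi_a|/\e$ and $|dx|\le|d\pi_a|+|dy|$. The total length is therefore $\lesssim d^3\eta h/\e$, which is less than $\e^{15}h$.
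\end{proof}

\subsection{Shortening a cut}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
If the unitary coordinates are chosen at random, then the lines $L(\xi,b)$ with $0<b\le2$ form an arc of a random geodesic. Three translates of this arc cover the geodesic. By Proposition~\ref{pro:local}(1), a random geodesic thus consists of good lines with probability $1-O(\sqrt\omega)$; we then call it good. In particular, two independent random lines lie in the same component of the set of good lines with this probability. So there is a component $\cU$ of probability $1-O(\sqrt\omega)$.

Suppose that the loops in $\cU$ do not act transitively. Then there is a coloring over $\cU$ in which every witness set has points of both colors. We shall derive a contradiction.

A {\em cut} is a compact subsurface $E\subseteq X$ with smooth boundary, not necessarily connected. A line $L$ {\em agrees} with $E$ if $L\in\cU$ and its red witness points are exactly those in~$E$. Let $\err(E)$ be the probability that a random line does not agree with~$E$. Along a path of good lines that miss $\partial E$, either all lines agree with $E$ or none does. We apply this to the geodesic through two independent random lines. By Lemma~\ref{le:hit},
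$$
 \err(E)\,(1-\err(E))\ \lesssim\ \sqrt\omega+\len(\partial E).
$$
Call $E$ {\em admissible} if $\len(\partial E)\le\e^{10}$ and $\err(E)\le1/2$. An admissible cut then satisfies $\err(E)\lesssim\sqrt\omega$, and in particular $\err(E)\le1/10$. By Crofton's bound and $1/10+1/\pi<1/2$, we obtain:
\begin{itemize}
\item[$(*)$] If a cut $E'$ differs from an admissible cut $E$ on a set of area at most~$1$, and $\len(\partial E')\le\len(\partial E)$, then $E'$ is admissible.
\end{itemize}

\smallskip
{\em Step 1: An admissible cut exists.}
Choose the unitary coordinates at random, and choose $h'\in[1/2,2]$ with uniform logarithm. The pencil $z_1=bz_0$, with center $q=(0:0:1)$, is the union of the discs $|b|\le h'$ and $|1/b|\le1/h'$. Each of them is distributed as in Proposition~\ref{pro:local}, with $h=1$ and a random center of coordinates. The line $L=\{z_1=h'z_0\}$ is uniformly distributed. So with probability $1-O(\sqrt\omega)$ all of the following hold:
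\begin{itemize}
\item the conclusions of Proposition~\ref{pro:local} are valid for both discs;
\item $L\in\cU$, and at least $9/10$ of the geodesics through $L$ are good;
\item the points $q$ and $L^\perp$ have distance at least $\e$ from~$Z$.
\end{itemize}
Fix such a choice. The two sets given by Proposition~\ref{pro:local}(2) glue to a cut $E$ with $\len(\partial E)\le2\e^{15}$, and $L$ agrees with~$E$.

Let $\ell$ be a unit covector of $L$, and let the unit vector $z$ represent a point of $\partial E$ over the first disc. Since $q$ is far from~$Z$, we have $|z_0|\gtrsim\e$, and hence $|\ell(z)|\gtrsim|z_0|\,|b-h'|\gtrsim\e^4$. By symmetry, $|\ell(z)|\gtrsim\e^4$ also holds over the second disc. Since $L^\perp$ is far from~$Z$, we have $\sqrt{1-|\ell(z)|^2}\gtrsim\e$. By Lemma~\ref{le:hit}, a random geodesic through $L$ hits $\partial E$ with probability $\lesssim\e^{10}$. So $\err(E)\le1/5$, and $E$ is admissible.

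\smallskip
{\em Step 2: A nearly shortest cut.}
Let $l_*$ be the infimum of $\len(\partial E)$ over all admissible cuts. Every agreeing line meets both $E$ and its complement, so both have area at least~$1$. The surface $X$ is compact and connected, and its metric is smooth apart from finitely many conical points. The isoperimetric inequality on $X$ therefore gives $l_*>0$. We need no lower bound on $l_*$ beyond this.

Choose an admissible $E$ whose boundary length $l$ satisfies
\begin{equation}\label{eq:nearmin}
 \Big(1-\frac1{4d^2}\Big)\,l<l_* .
\end{equation}
If a component of $X\setminus\partial E$ has area at most~$1$, move it to the other side of the cut. This deletes some boundary curves and, by~$(*)$, preserves admissibility. After finitely many such moves, at most $\pi d$ components remain. The number of boundary curves is less than the number of components plus the genus, hence at most $3d^2$. So some boundary curve $\Gamma$ has length at least $l/(3d^2)$, where $l$ now denotes the new boundary length, which still satisfies~\eqref{eq:nearmin}.

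\smallskip
{\em Step 3: A shorter cut.}
Center the coordinates at a point of $\Gamma$ and put $h=l/\e\le\e^9$. Choose $\xi$ and $h'$ as in Proposition~\ref{pro:local}. Then $\Gamma$ lies in the interior of $X(\xi,h')$. We claim that each of the following holds with probability $1-O(\sqrt\omega)$.
\begin{enumerate}
\item[(a)] Some line $L(\xi,b)$ with $1\le b\le2$ agrees with~$E$.
\item[(b)] No line $L(\xi,b)$ with $h/2\le b\le2$ or $|b|=h'$ meets~$\partial E$.
\item[(c)] The area of $X(\xi,h')$ is at most~$1$.
\end{enumerate}

If $b$ is uniform in $[1,2]$, then $L(\xi,b)$ has a bounded density on~$\Grass$. So (a) follows from $\err(E)\lesssim\sqrt\omega$.

For (b), write unit vectors as $z=(z_0,z')$. If $\|z'\|<h/4$, then $z$ lies on none of the lines in question. Otherwise $\xi(z')$ is uniform in a disc of radius $\|z'\|\ge h/4$. An arc of length $u$ through $z$ can meet one of the lines only if $\xi(z')$ is within $O(u)$ of the set of the numbers $bz_0$. This set is the union of a segment and a circle, so the probability is $\lesssim u/h$. Hence (b) fails with probability $\lesssim l/h=\e$.

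For (c), the part of $X$ with $\|(x,y)\|\le\sqrt h$ has area $\lesssim dh$, and every other point lies in $X(\xi,h')$ with probability at most $4h$. So the expected area is $\lesssim dh\le d\e^9$. This proves the claim.

Fix $\xi$ and $h'$ for which (a), (b), (c), and the conclusions of Proposition~\ref{pro:local} hold. Start at the line in~(a), follow the real segment to $b=h'$, and then go around the circle $|b|=h'$. All these lines are good and miss $\partial E$. Hence all lines on the circle lie in $\cU$ and agree with~$E$.

We may therefore replace $E\cap X(\xi,h')$ by the set from Proposition~\ref{pro:local}(2) and obtain a cut~$E'$. This removes $\Gamma$, so
$$
 \len(\partial E')\ \le\ l-\frac{l}{3d^2}+\e^{15}h\ =\ \Big(1-\frac1{3d^2}+\e^{14}\Big)\,l\ <\ l_*
$$
by \eqref{eq:nearmin}. But $E'$ is admissible, by (c) and~$(*)$. This contradiction completes the proof.
\end{proof}

\section{Reduction to plane curves}\label{se:general}

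A proper subvariety of degree at most $D$ in a Grassmannian of subspaces of $\proj^n$ misses a ball of radius $c_n/D$, where $c_n>0$ depends only on~$n$. Indeed, it lies in the zero set of a form of degree at most $D$ in the Pl\"ucker coordinates that does not vanish on the whole Grassmannian. By Bernstein's inequality along geodesics, this form has no zero within distance $c_n/D$ of a point where its modulus is maximal.

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Put $\gamma=d^{-K}$, where $K$ is large in terms of~$n$.

Suppose first that $m\ge2$. Consider the subspaces $M$ of dimension $s+1$ that fail to be transversal to $Z$ at some smooth point of~$Z$. By Bertini's theorem, their closure $\mathcal T$ is a proper subvariety. The variety $Z$ and its tangent spaces at smooth points are cut out by forms of degree~$d$, namely by the cones over $Z$ with general vertices. So the B\'ezout inequality~\cite{Heintz} bounds the degree of $\mathcal T$ by $d^{O_n(1)}$. We can thus choose a general $M$ at distance at least $\gamma$ from~$\mathcal T$. Then $Y=Z\cap M$ is an irreducible curve of degree~$d$ containing only finitely many singular points of~$Z$.

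Let $z\in Y$ be a smooth point of~$Z$. The orthogonal projection of $T_zZ$ onto the normal space of $M$ has kernel $T_zY$, and its nonzero singular values are $\gtrsim\gamma$. Otherwise a small rotation fixing $z$ would turn a normal of $M$ into a normal of $T_zZ$, and so move $M$ into~$\mathcal T$. Let $L$ be a hyperplane of $M$ through~$z$, with minimum angles $\alpha$ to $Z$ and $\alpha'$ to~$Y$. Decompose a unit vector $v\in T_zZ$ at distance $\sin\alpha$ from $T_zL$ as $v_0+v_1$, where $v_0\in T_zY$ and $v_1\perp T_zY$. Then $\gamma\|v_1\|\lesssim\sin\alpha$ and $\|v_0\|\sin\alpha'\le\sin\alpha+\|v_1\|$. Since $\|v_0\|+\|v_1\|\ge1$, we get $\sin\alpha\gtrsim\gamma\sin\alpha'$. If $m=1$, we simply take $M=\proj^n$ and $Y=Z$.

If $s\ge2$, choose a general subspace $\Lambda\subseteq M$ of dimension $s-2$ at distance at least $\gamma$ from the tangent surface of~$Y$. This is possible because the subspaces meeting that surface form a hypersurface of degree $d^{O_n(1)}$. The projection from $\Lambda$ to the orthogonal plane in $M$ maps $Y$ birationally to a plane curve $Y'$ of degree~$d$. On the two-dimensional vector space of each tangent line of~$Y$, it multiplies norms by at least $\sin\gamma$. A line $L'$ and its preimage $L\subseteq M$ have the same unit covector. So the angle $\alpha''$ between $L'$ and $Y'$ at a smooth point satisfies $\sin\alpha'\ge\sin\gamma\,\sin\alpha''$. If $s=1$, we take $Y'=Y$.

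Altogether, $\kappa_Z(L)\lesssim\gamma^{-2}\kappa_{Y'}(L')$ for all lines $L'$ that avoid a certain finite set of points, and the witness sets correspond bijectively. The excluded lines have real codimension two, so loops can be moved off them. Theorem~\ref{th:upper} now gives $\kmon(Z)\lesssim\gamma^{-2}d^{3/2}\log^2d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACGH}
E.~Arbarello, M.~Cornalba, P.~A. Griffiths, and J.~Harris.
{\em Geometry of Algebraic Curves, Vol.~I}. Springer, 1985.

\bibitem{Br}
P.~Breiding. Numerical irreducible decomposition in Julia. arXiv:2608.01966, 2026.

\bibitem{B}
P.~B\"urgisser. Condition of intersecting a projective variety with a varying linear subspace.
{\em SIAM J. Appl. Algebra Geom.}, 1:111--125, 2017. arXiv:1510.04142.

\bibitem{BCL}
P.~B\"urgisser, F.~Cucker, and M.~Lotz. Smoothed analysis of complex conic condition numbers.
{\em J. Math. Pures Appl.}, 86:293--309, 2006.

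\bibitem{Chirka}
E.~M. Chirka. {\em Complex Analytic Sets}. Kluwer, 1989.

\bibitem{DHJLLS}
T.~Duff, C.~Hill, A.~Jensen, K.~Lee, A.~Leykin, and J.~Sommars.
Solving polynomial systems via homotopy continuation and monodromy.
{\em IMA J. Numer. Anal.}, 39:1421--1446, 2019.

\bibitem{DL}
T.~Duff and K.~Lee. Certifying Galois/monodromy actions via homotopy graphs. arXiv:2603.17288, 2026.

\bibitem{Heintz}
J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields.
{\em Theoret. Comput. Sci.}, 24:239--277, 1983.

\bibitem{MF}
A.~J. Macintyre and W.~H.~J. Fuchs. Inequalities for the logarithmic derivatives of a polynomial.
{\em J. London Math. Soc.}, 15:162--168, 1940.

\bibitem{SVW}
A.~J. Sommese, J.~Verschelde, and C.~W. Wampler.
Using monodromy to decompose solution sets of polynomial systems into irreducible components.
In {\em Applications of Algebraic Geometry to Coding Theory, Physics and Computation}, pages 297--315. Kluwer, 2001.

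\bibitem{SW}
A.~J. Sommese and C.~W. Wampler.
{\em The Numerical Solution of Systems of Polynomials Arising in Engineering and Science}. World Scientific, 2005.

\bibitem{Viro}
O.~Viro. Patchworking real algebraic varieties. arXiv:math/0611382, 2006.

\end{thebibliography}

\end{document}
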